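\documentclass[review,number]{elsarticle}
\biboptions{sort&compress}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1.}\ }

\begin{document}
\begin{frontmatter}

\title{The exact error threshold of stern-judging under arbitrary choice of recipients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stern-judging is known to collapse when assessments are private and noisy and players are matched at random: one half of all images end up good. We determine how far this result extends when donors are still random, but recipients are chosen by an arbitrary rule that may inspect the whole image matrix. Each of $N$ players observes a game independently with a fixed probability $q$, an observer errs with probability $\mu$, and $N\to\infty$. For $q=1$, the collapse occurs under every rule once $\mu\gg\log N/N$. For $0<q<1$, the critical scale is much larger. If $\mu\sim\alpha\sqrt{\log N/N}$ with $0<\alpha<\infty$, the best attainable long-run expected proportion of good images tends to
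\[
\frac12+\frac12\sqrt{\frac{1-q}{1-q+2\alpha^2(2-q)}}.
\]
We prove the upper bound for all matching rules and all actions. We approach it by an explicit centralized matching rule, which works for ordinary discriminators with any fixed implementation error. Thus, when recipients can be chosen, incomplete observation makes stern-judging far more tolerant of assessment errors.
\end{abstract}

\end{frontmatter}

\section{Introduction}

``A man is known by the company he keeps.'' In indirect reciprocity, people help those who have a good image, and an image depends on whom its owner has helped or refused \cite{Alexander,NS}. The assessment rule called stern-judging takes the proverb literally. It approves of helping the good and of refusing the bad, and it condemns the other two acts \cite{Kandori}. It belongs to the leading eight and performs very well when all players share their opinions \cite{OI,Pacheco}.

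The situation changes when opinions are private \cite{Uchida,Hilbe}. Uchida and Sasaki \cite{US} considered an infinite population in which a game is seen by a fraction $q$ of the players and each observer errs with probability $\mu$. They found that the proportion $r$ of good images is $1/2$ if $q<1$ or $\mu>0$. Their explanation is that both imperfections create disagreements, which stern-judging has no means of repairing.

Later studies have refined this picture. Fujimoto and Ohtsuki \cite{FO} computed the distribution of reputations for $q=1$, and Morsky et al.\ \cite{Morsky} proved that $1/2$ is stable in a differential equation model. With full observation and vanishing errors, a finite population splits into two hostile groups \cite{Oishi,Bae}. Murase and Hilbe \cite{MH} related the failure of cooperation to a lack of correlation between opinions. In these studies, recipients are drawn at random. The best-known remedies, such as empathy \cite{Rad} and gossip \cite{Kawakatsu}, change the way in which opinions are formed. Simulations on networks, however, indicate that it also matters who meets whom \cite{Sasaki}.

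In this paper, we leave the assessments untouched and the donors random, and ask whether \emph{any} way of choosing recipients can prevent the collapse. We fix $q$ and let the population size $N$ grow. The collapse turns out to be unavoidable if $q=1$ and $\mu\gg\log N/N$, or if $q<1$ and $\mu\gg\sqrt{\log N/N}$. At the first scale we find the largest agreement about a single player that can be sustained. At the second we find the largest sustainable $r$, by an upper bound and a matching construction. For example, let $\mu=0.1\sqrt{\log N/N}$. If everybody sees every game, then $r\to1/2$ under every rule. If a game is seen with probability $1/2$, a suitable rule keeps the expected value of $r$ above $0.98$ for large $N$.

The reason is that a column of the image matrix behaves like a genome, with assessment error as mutation and incomplete observation as recombination. We therefore draw on several ideas from genetics. Error thresholds go back to Eigen \cite{Eigen}. The closest antecedent is due to MacKay \cite{MacKay}. He argued, by a Gaussian approximation for one selection scheme, that recombination raises the tolerable mutation rate of $N$ sites from order $1/N$ to order $1/\sqrt N$. Our treatment of $q=1$ adapts drift arguments for evolutionary algorithms \cite{Lehre,Doerr,RS}, and its rate function is familiar from mutation--selection theory \cite{Hermisson}. Our upper bound for $q<1$ uses ancestral contributions, by which animal breeders express both genetic gain and inbreeding \cite{WT,Woolliams}. The main new result is the exact optimum over all rules for $q<1$.

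We first set up the model and the image matrix, then state and prove the results, and finally discuss their scope.

\section{The Model}

There are $N$ players. Each becomes a donor at the times of an independent Poisson clock of rate one. When $u$ becomes a donor, a \emph{matching rule} chooses a recipient $v\ne u$. The rule may be randomized and may use the whole history, including all private opinions. Random matching is a special case.

The donor then helps ($a=1$) or refuses ($a=-1$). In our upper bounds, the action may depend on the history in any way. In our construction for $q<1$, all players are \emph{discriminators}, as in \cite{US}. They refuse a recipient whom they regard as bad. They try to help one whom they regard as good, and fail with a fixed probability $\epsilon\in[0,1)$.

Every player, including $u$ and $v$, observes the game independently with a fixed probability $q\in(0,1]$. (In \cite{US} the number of observers is $qN$; here this is its mean.) An observer reassesses the donor by stern-judging, and independently records the opposite verdict with probability $\mu=\mu(N)\in(0,1/2]$. The other players keep their opinions. We write
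\[
p=1-q,\qquad \theta=1-2\mu,\qquad \kappa=\frac{2p}{1+p},\qquad \delta=\sqrt{\frac{\log N}{N}}.
\]

\section{Image matrix}

Let $s_{ij}=1$ if $i$ regards $j$ as good, and $s_{ij}=-1$ otherwise. A game changes only the donor's column. Independently for each $i$,
\begin{equation}
s'_{iu}=\begin{cases}
s_{iu}&\text{with probability }p,\\
a\,s_{iv}&\text{with probability }q(1-\mu),\\
-a\,s_{iv}&\text{with probability }q\mu.
\end{cases}\label{update}
\end{equation}
We call $m_j=N^{-1}\sum_i s_{ij}$ the \emph{score} of $j$, and put
\[
r=\frac12+\frac1{2N}\sum_jm_j,\qquad \Lambda=\max_j|m_j|.
\]
Then $r$ is the proportion of good images, and $|r-1/2|\le\Lambda/2$. Helping instead of refusing changes the donor's expected share of good opinions by $q\theta m_v$. Hence $\Lambda\to0$ is a strong form of collapse, in which no act toward anybody has an appreciable effect on this share.

For vectors, $\langle x,y\rangle$ denotes the \emph{average} of $x_iy_i$ over the coordinates, $\|x\|^2=\langle x,x\rangle$, and $\one$ is the vector of ones. For a game $A$, let $t_A$ be its time, $a_A$ its action, $s^A$ the column it produces, and $m_A=\langle s^A,\one\rangle$. Let $dA$ and $\rho A$ be the games that produced the columns held by the donor and the recipient just before $A$. By Eq.~(\ref{update}),
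\begin{equation}
s^A=p\,s^{dA}+q\theta a_A\,s^{\rho A}+\zeta^A.\label{dec}
\end{equation}
Given the past, the recipient and the action, the coordinates of $\zeta^A$ are independent and centered, and each ranges over an interval of length $2$. The average of their variances is
\begin{equation}
\sigma_A^2=2pq\bigl(1-a_A\langle s^{dA},s^{\rho A}\rangle\bigr)+O(\mu).\label{var}
\end{equation}
We write $z_A=\langle\zeta^A,\one\rangle$ for the random part of the new score.

\section{Results}

All limits refer to $N\to\infty$. For each $N$, the initial matrix and the time $T\ge N^2$ are arbitrary. ``With high probability'' means with probability tending to one.

\begin{theorem}\label{full}
Let $q=1$ and $\mu N/\log N\to\chi\in(0,\infty]$. Put $m_\circ=1$ if $\chi\le1$, $m_\circ=\sqrt{2\chi-1}/\chi$ if $1<\chi<\infty$, and $m_\circ=0$ if $\chi=\infty$. For all matching rules and actions, $\Lambda(T)\le m_\circ+o(1)$ with high probability. If the recipient always maximizes $|m_v|$ among $v\ne u$, then $\Lambda(T)\to m_\circ$ in probability.
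\end{theorem}

\begin{theorem}\label{upper}
Let $0<q<1$ and $\mu/\delta\to\alpha\in(0,\infty]$. Put
\[
m_*=\sqrt{\frac{\kappa}{\kappa+4\alpha^2}}=\sqrt{\frac{1-q}{1-q+2\alpha^2(2-q)}},
\]
with $m_*=0$ if $\alpha=\infty$. For all matching rules and actions, $\Lambda(T)\le m_*+o(1)$ with high probability. In particular, $\E\,r(T)\le(1+m_*)/2+o(1)$.
\end{theorem}

\begin{theorem}\label{lower}
Let $0<q<1$ and $\mu/\delta\to\alpha\in(0,\infty)$, and let all players be discriminators. For every $m\in(0,m_*)$ there are matching rules with the following properties.
\begin{itemize}
\item[(a)] Under the first rule, $\E\,r(T)\to(1+m)/2$.
\item[(b)] Under the second rule, a random donor at time $T$ meets a recipient of score $m+o(1)$ with high probability, and helps with probability $1-\epsilon-o(1)$. Moreover, $\E\,r(T)\to(1+(1-2\epsilon)m)/2$.
\end{itemize}
\end{theorem}

The value $m_*$ has a simple heuristic meaning. Copying a column of score $m$ loses $2\mu m$. Incomplete observation gives the copies a score variance of $\kappa(1-m^2)/N$. To maintain this variance, about $\sqrt N$ different recipients must be in use, and the best $\sqrt N$ of $N$ copies lie $\sqrt{\log N}$ standard deviations above the mean. Loss and gain balance when $2\mu m=\delta\sqrt{\kappa(1-m^2)}$, that is, at $m=m_*$.

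We begin the proofs with the extreme case $q=1$.

\subsection{Full observation: proof of Theorem \ref{full}}

If $|m_v|=m$, then $N|m'_u|$ has the law of $|G|$, where $G=Nm+2B_--2B_+$ and the $B_\pm$ are independent binomial variables with parameters $N(1\pm m)/2$ and $\mu$.

For the upper bound, we may assume $m_\circ<1$. Fix $\hat m\in(m_\circ,1)$, so that $\mu N(1-\sqrt{1-\hat m^2})\ge\log 4N$ for large $N$. Define $\lambda>0$ by $e^{4\lambda}=(1+\hat m)/(1-\hat m)$. The function
\[
\varphi(m)=\bigl((1-\mu)e^\lambda+\mu e^{-\lambda}\bigr)^{N(1+m)/2}\bigl((1-\mu)e^{-\lambda}+\mu e^{\lambda}\bigr)^{N(1-m)/2}
\]
is nondecreasing, and $\E e^{\pm\lambda G}=\varphi(\pm m)$. Also
\[
\log\varphi(m)\le\lambda Nm+\mu N\Bigl[\tfrac{1+m}2(e^{-2\lambda}-1)+\tfrac{1-m}2(e^{2\lambda}-1)\Bigr].
\]
The bracket decreases in $m$ and equals $\sqrt{1-\hat m^2}-1$ at $\hat m$. Therefore $\E e^{\lambda|G|}\le e^{\lambda N\max(m,\hat m)}/(2N)$. Since each column is replaced at rate one, $\Phi=\sum_je^{\lambda N(|m_j|-\hat m)}$ satisfies
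\[
\frac{d}{dt}\E\Phi\le-\E\Phi+\frac{\E\Phi+1}{2}.
\]
Thus $\E\Phi(T)\le1+Ne^{\lambda N-T/2}\le2$, and Markov's inequality gives the upper bound.

For the lower bound, we may assume $\chi<\infty$. Fix $\hat m\in(0,m_\circ)$. For $m\le\hat m$ and $k=\lfloor\mu N\sqrt{1-m^2}/2\rfloor$, Stirling's formula gives, uniformly in $m$,
\[
P[B_+=k,\ B_-=k+1]=N^{-\chi(1-\sqrt{1-m^2})-o(1)}\ge N^{c-1}
\]
for some $c>0$. Let $b=\log^2N$. With high probability, no game in $[T-N^2/2,T]$ has more than $b/2$ errors. We condition on this event, which preserves the last inequality.

After each of these games, the two largest values of $N|m_j|$ differ by at most $b$. So, after the first one, $N\Lambda$ falls only when a unique maximizer becomes the donor, hence at rate at most one, and it falls by at most $b$. While $\Lambda\le\hat m$, it rises by $2$ or more at rate at least $(N-1)N^{c-1}$. The drift of $\Psi=e^{N(\hat m-\Lambda)/b}$ is therefore at most $-\Psi$ if $\Lambda\le\hat m$, and at most $(e-1)\Psi\le e-\Psi$ otherwise. As $\Psi\le e^N$ always, we get $\E\Psi(T)\le3$. Markov's inequality completes the proof. \qed

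\subsection{Incomplete observation: proof of Theorem \ref{upper}}

Fix $\hat m\in(m_*,1)$, and then $\eta\in(0,1/20)$ such that
\begin{equation}
2\alpha\hat m>(1+7\eta)\sqrt{\kappa(1-\hat m^2)}.\label{gap}
\end{equation}
Put
\[
D=N^{1/2-4\eta},\qquad\gamma=\tfrac12+6\eta,\qquad h=\lceil\log N\rceil,\qquad\lambda=\frac{\delta}{\sqrt{\kappa(1-\hat m^2)}}.
\]
We list properties that a history has with high probability, and show that they force $\Lambda(T)\le\hat m+o(1)$. Constants may depend on $q,\alpha,\hat m$ and $\eta$.

\step{Step 1: typical histories}
Let $j_0=\lceil3/\eta\rceil+1$. By union bounds, the clocks have the following properties on $[T-3N,T]$ with high probability.
\begin{itemize}
\item[(C1)] Every player is a donor in every interval of length $\log^2N$.
\item[(C2)] Nobody is a donor $j_0$ times in an interval of length $N^{-\eta}$.
\end{itemize}
We condition on such clocks. By (C2), an interval of length $D'\ge1$ contains $O(D'N^{1+\eta})$ games, so there are at most $N^3$ games in all. With high probability, each of these games $A$ satisfies
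\begin{align}
|\langle\zeta^A,x\rangle|&\le4\delta\quad\text{for }x=\one\text{ and for all }x=s^B,\ T-3N\le t_B<t_A,\label{E1}\\
|z_A|&\le C\delta\bigl(\|\zeta^A\|+\sqrt\delta\bigr).\label{E2}
\end{align}
Indeed, by Hoeffding's inequality each instance of (\ref{E1}) fails with probability at most $2N^{-8}$. For (\ref{E2}), combine Bernstein's bound $|z_A|\le C'(\sigma_A\delta+\delta^2)$ with Hoeffding's bound $\sigma_A^2\le\|\zeta^A\|^2+C'\delta$.

For $t_A\ge T-2N$, call $\{d^kA:0\le k<h\}$ the \emph{block} of $A$, and put
\[
Y_A=\sum_{k<h}p^kz_{d^kA},\qquad V_A=\sum_{k<h}p^{2k}\sigma^2_{d^kA}.
\]
Call $A$ \emph{exceptional} if
\begin{equation}
|Y_A|>(1+\eta)\lambda V_A/2+\gamma\delta^2/\lambda.\label{exc}
\end{equation}
For $|t|\le\lambda$ and large $N$, the variable $\exp(tNz_B-(1+\eta)t^2N\sigma_B^2/2)$ has conditional expectation at most one. Take $k$ games with disjoint blocks, and multiply these variables over the blocks, with $t=\pm\lambda p^j$ at $d^jA$ and one sign for each block. Markov's inequality and a sum over the signs show that all $k$ games are exceptional with probability at most $(2N^{-\gamma})^k$.

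An interval of length $D$ has at most $n=\lceil CDN^{1+\eta}\rceil$ games. For $k=\lceil4enN^{-\gamma}\rceil$, it contains $k$ exceptional games with disjoint blocks with probability at most $\binom nk(2N^{-\gamma})^k\le2^{-k}$. Numbering each donor's games modulo $h$ splits all games into $h$ classes, within which blocks are disjoint. Covering $[T-2N,T]$ by intervals of length $D$, we conclude that with high probability
\begin{equation}
\text{every interval of length $D$ has }O(hN^{1-9\eta})\text{ exceptional games.}\label{E3}
\end{equation}
From now on, we fix a history with all these properties.

\step{Step 2: an extreme game}
Let $A^*$ maximize $|m_A|+t_A/N$ among the games in $[T-2N,T]$. Write $t^*=t_{A^*}$ and $\Lambda^*=|m_{A^*}|$. Comparison with the columns present at time $T$ gives $\Lambda^*\ge\Lambda(T)-o(1)$ and $t^*\ge T-N-\log^2N$. For all games in this interval,
\begin{equation}
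|m_A|\le\Lambda^*+(t^*-t_A)/N.\label{max}
\end{equation}
Equations (\ref{dec}), (\ref{E1}) and (\ref{max}) give $\Lambda^*\le(1-2q\mu)\Lambda^*+5\delta$, which proves the theorem for $\alpha=\infty$. So let $\alpha<\infty$, whence $\mu=O(\delta)$. We suppose that $\Lambda^*\ge\hat m$ and derive a contradiction for large $N$.

\step{Step 3: lineages}
A \emph{signed game} is a pair $X=(A,\varsigma)$ with $\varsigma=\pm1$. Its quantities $s^X,\zeta^X,m_X,z_X$ are those of $A$ multiplied by $\varsigma$, and $\sigma_X=\sigma_A$. With $dX=(dA,\varsigma)$ and $\rho X=(\rho A,\varsigma a_A)$, Eq.~(\ref{dec}) becomes
\begin{equation}
s^X=p\,s^{dX}+q\,s^{\rho X}+\xi^X,\qquad \xi^X=\zeta^X-2\mu q\,s^{\rho X}.\label{sdec}
\end{equation}
By (\ref{E1}), the inner product of $\xi^X$ with $\one$, or with an earlier column, is $O(\delta)$.

Call a game \emph{inner} if its time lies in $(t^*-D,t^*]$. A \emph{lineage} is a Markov chain that moves from $X$ to $dX$ with probability $p$ and to $\rho X$ with probability $q$. It stops at the first game that is not inner. In the rest of this proof, probabilities refer to lineages only.

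A given group of $j_0$ consecutive moves consists of $d$-moves with probability $p^{j_0}$, and it then goes back in time by more than $N^{-\eta}$, by (C2). So a lineage visits on average $O(D'N^\eta)$ games in an interval of length $D'\ge1$. In particular, its expected length from any start is at most $\ell=CDN^\eta$. Note that $\delta\ell=O(N^{-3\eta}\sqrt{\log N})$.

The \emph{main} lineage starts from $A^*$, with the sign that makes the score $\Lambda^*$. Let $S[f]$ be the expected sum of $f(X)$ over the inner signed games $X$ that it visits, and let $K=S[1]$. By (C1), $D/\log^2N\le K\le\ell$.

Put $\Delta_X=\Lambda^*+2D/N-m_X$. By (\ref{max}), $0\le\Delta_X\le3$ wherever a lineage can go. By (\ref{sdec}),
\begin{equation}
p\Delta_{dX}+q\Delta_{\rho X}=\Delta_X+O(\delta).\label{mart}
\end{equation}
Optional stopping gives, for a lineage from $X$,
\begin{equation}
P[\Delta\text{ ever reaches }x]\le(\Delta_X+O(\delta\ell))/x.\label{hit}
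\end{equation}
Apply this to the main lineage with $x=N^{-\eta}$, and use the bound $\ell$ from the moment when $\Delta$ reaches $x$. We obtain $S[\Delta_X]\le N^{-\eta}K+O(\delta\ell^2N^\eta)$, where the last term is $O(N^{1/2-5\eta}\sqrt{\log N})$. Together with (\ref{mart}), this gives
\begin{equation}
S[\Delta_X+\Delta_{dX}+\Delta_{\rho X}]=o(K).\label{flat}
\end{equation}

\step{Step 4: the variance along the main lineage}
Let $y^X$ be the expected signed column at which a lineage from $X$ stops. We claim that
\begin{equation}
\langle s^X,s^{X'}\rangle\ge\langle y^X,y^{X'}\rangle-O(\Delta_X+\Delta_{X'}+\delta\ell).\label{two}
\end{equation}
Run independent lineages from $X$ and $X'$, always moving the one at the later game, until they occupy the same game or have both stopped. Each move changes the expected inner product of their columns by $O(\delta)$, while the inner product of their vectors $y$ is a martingale. We compare the two products at the final moment. If both lineages have stopped, they are equal. If the lineages meet with equal signs, the first product is $1$, so it is at least the second. If they meet with opposite signs, the products differ by at most $2$, and one lineage has a nonpositive score. By (\ref{hit}) with $x=\hat m$, this last case has probability $O(\Delta_X+\Delta_{X'}+\delta\ell)$. This proves (\ref{two}).

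For inner $X$ we have $y^X=py^{dX}+qy^{\rho X}$. Hence $y$ is a martingale of norm at most one along the main lineage, and summing its squared increments gives
\[
pq\,S\bigl[\|y^{dX}-y^{\rho X}\|^2\bigr]\le1.
\]
Moreover, $\langle y^X,\one\rangle=m_X+O(\delta\ell)\ge\hat m-\Delta_X-o(1)$. The inequality $\langle y,y'\rangle\ge\langle(y+y')/2,\one\rangle^2-\|y-y'\|^2/4$ and (\ref{two}) now give
\[
\langle s^{dX},s^{\rho X}\rangle\ge\hat m^2-O\bigl(\Delta_{dX}+\Delta_{\rho X}+\|y^{dX}-y^{\rho X}\|^2\bigr)-o(1).
\]
With $\hat\sigma^2=2pq(1-\hat m^2)$, Eqs.~(\ref{var}) and (\ref{flat}) yield
\begin{equation}
S\bigl[(\sigma_X^2-\hat\sigma^2)_+\bigr]=o(K).\label{varb}
\end{equation}

\step{Step 5: a small set of games contributes little}
For inner $A$, let $w_A^\pm$ be the probability that the main lineage visits $(A,\pm1)$. Put $w_A=w_A^++w_A^-$ and $\tilde w_A=w_A^+-w_A^-$. One of the two signs gives a nonpositive score, so
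\begin{equation}
\sum_A(w_A-|\tilde w_A|)\le2S[\Delta_X]/\hat m=o(K).\label{sign}
\end{equation}
List the inner games in temporal order as $A_1,A_2,\dots$. Let $U_j$ be the expected signed column at the first game of the main lineage that is not later than $A_j$, and let $U_0$ be the expected column at which it stops. Then $U_j-U_{j-1}=\tilde w_{A_j}\xi^{(A_j,1)}$. As $U_{j-1}$ is a convex combination of signed columns earlier than $A_j$,
\[
\|U_j\|^2-\|U_{j-1}\|^2=\tilde w_{A_j}^2\|\zeta^{A_j}\|^2+O(\delta w_{A_j}).
\]
Summation gives $\sum_A\tilde w_A^2\|\zeta^A\|^2\le1+O(\delta K)\le2$. By (\ref{E1}), (\ref{E2}), (\ref{sign}) and the Cauchy--Schwarz inequality, every set $\mathcal R$ of inner games satisfies
\begin{equation}
\sum_{A\in\mathcal R}w_A|z_A|\le C\delta\sqrt{2|\mathcal R|}+o(\delta K).\label{small}
\end{equation}

\step{Step 6: loss and gain}
Take the inner product of (\ref{sdec}) with $\one$ and sum along the main lineage. It starts with score $\Lambda^*$ and stops with score at most $\Lambda^*+2D/N$, where $D/N=o(\delta K)$. By (\ref{flat}),
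\begin{equation}
S[z_X]\ge2\mu q\,S[m_{\rho X}]-2D/N\ge2\mu q\hat mK-o(\delta K).\label{loss}
\end{equation}

For an upper bound, cut the lineage into runs of $d$-moves. A run starts at $A^*$ and after each $\rho$-move, so the expected number of runs is at most $1+qK$. A run from $X$ visits an inner game $d^kX$ with probability $p^k$. The terms with $k\ge h$ contribute $O(p^h\delta K)=o(\delta K)$ to $S[z_X]$. If the block of the first game of a run is not entirely inner, the run starts within time $h\log^2N$ of $t^*-D$. Such runs contribute $O(\delta hN^\eta\log^2N)=o(\delta K)$. For $A$ with an inner block, let $f_A$ be the probability that a run starts at $A$. Then
\[
S[z_X]\le\sum_Af_A|Y_A|+o(\delta K),\qquad\sum_Af_A\le1+qK,\qquad\sum_{\substack{A,\ k<h\\ d^kA=B}}f_Ap^k\le w_B.
\]

Let $\mathcal R$ be the union of the blocks of the exceptional games among these $A$. By (\ref{E3}), $|\mathcal R|=O(h^2N^{1-9\eta})=o(K^2)$. So, by (\ref{small}), the exceptional games contribute $o(\delta K)$ to $\sum f_A|Y_A|$. For the others, (\ref{exc}) fails, and (\ref{varb}) gives
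\[
\sum_Af_AV_A\le\frac{(1+qK)\hat\sigma^2}{1-p^2}+o(K)=qK\kappa(1-\hat m^2)+o(K).
\]
Inserting the values of $\lambda$ and $\gamma$, we obtain
\[
S[z_X]\le\bigl(1+\tfrac{13}2\eta\bigr)\,qK\delta\sqrt{\kappa(1-\hat m^2)}+o(\delta K).
\]
This contradicts (\ref{gap}) and (\ref{loss}). \qed

\subsection{An optimal matching rule: proof of Theorem \ref{lower}}

We set aside two small groups, one kept well regarded and one kept ill regarded. They copy each other's columns through refusals, which are free of implementation errors. Favorable copies become the next recipients.

Since $m<m_*$, we can fix constants with
\[
\gamma_0:=\frac{2\alpha^2m^2}{\kappa(1-m^2)}<\gamma_1<\gamma_2<\gamma_3<\frac12.
\]
Put $L=\sqrt{\log N}$, $J=\lceil\log N\rceil$, $M=\lceil N^{1-\gamma_3}\rceil$ and $k_0=\lceil\log(2N)/\log(1/p)\rceil$. Note that $Je^L/M=o(\mu)$.

\step{Step 1: choosing recipients}
Form a positive and a negative \emph{core}, each made of $J+1$ \emph{cohorts} of $\lfloor N/\log^2N\rfloor$ players. The set $I$ of the remaining players, the \emph{outsiders}, has size $N-o(N)$. The \emph{profile} of a core member $u$ is $x^u=\pm(s_{iu})_{i\in I}$, with the sign of its core. In this proof, vectors are indexed by $I$.

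Time is divided into periods of length $L$. The cohorts of each core take turns, each being on duty for one period and then off duty for $J$ periods. When a cohort goes on duty, $M$ of its members are chosen as the \emph{panel}, as described in Step 2. A panel member is \emph{available} until its first game as a donor in that period. The profiles of a panel always mean those at the start of its period.

We may read Eq.~(\ref{update}) as follows. An entry is kept with probability $p$, assessed correctly with probability $q\theta$, set to $1$ with probability $q\mu$, and set to $-1$ with probability $q\mu$. In the last case, we call it \emph{marked} until the next update of its column. The matching rule does not need to see the marks. It can draw them from their conditional law given the history, which yields the same joint distribution.

Recipients are drawn uniformly from the following sets.
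\begin{itemize}
\item For a core donor $u$: the available panel members $v$ of the other core whose entry $s_{uv}$ is marked.
\item For an outsider, in rule (a): the available members of the negative panel whom the donor regards as bad.
\item For an outsider, in rule (b): the available members of the positive panel whom the donor regards as good.
\end{itemize}
If the set is empty, any member of the corresponding cohort on duty is used. Apart from this case, a core donor $u$ refuses, so each coordinate of $x^u$ is replaced with probability $q$ by a noisy copy of that of $x^v$.

\step{Step 2: choosing panels}
Consider a cohort that goes on duty in period $g+1$. We call the other core's panel of period $g$ the \emph{old panel}, and denote its mean profile by $y$. Put
\begin{equation}
\lambda_i=\frac{2\mu m}{\kappa\max(1-y_i^2,\,1-m^2)},\qquad R_i=\lambda_i\kappa(1-y_i^2)\le2\mu m.\label{tilt}
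\end{equation}
For a member $u$, let $x^{u,0},\dots,x^{u,k_0-1}$ be the profiles of its last $k_0$ recipients, the latest first. Define
\[
c_k=\frac{qp^k}{1-p^{k_0}},\qquad b^u=\theta\sum_{k<k_0}c_kx^{u,k},\qquad H_u=\frac12\sum_{i\in I}\lambda_i^2\bigl(1-(b_i^u)^2\bigr).
\]
Let $\mathcal F$ consist of the whole past, except for the outsiders' observations and errors in the last $k_0$ games of the members of this cohort. These have affected no other column, since players off duty are never recipients. Given $\mathcal F$, the members' profiles are thus independent. Denote their laws by $P^u$, and write $P_b$ for the product law on $\{\pm1\}^I$ with mean $b$. All coordinates of $x^u$ are overwritten in those $k_0$ games with probability at least $1-Np^{k_0}\ge1/2$. Hence $P^u\ge P_{b^u}/2$.

For $b=b^u$, put $b_i'=b_i+\lambda_i(1-b_i^2)$. A direct calculation gives
\[
\frac{P_{b'}(x)}{P_b(x)}=\prod_{i\in I}\bigl(1+\lambda_i(x_i-b_i)\bigr).
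\]
Under $P_{b'}$, the logarithm of this ratio has mean $H_u+O(N\mu^3)$ and variance $O(\log N)$. So, if $H_u\le\gamma_1\log N$, the ratio is at most $N^{\gamma_2}$ with probability $1-o(1)$. In that case, let $Q_u$ be $P_{b'}$ conditioned on this event. Otherwise let $Q_u=P_b$. In both cases $Q_u\le4N^{\gamma_2}P^u$.

We \emph{accept} $u$ with probability $Q_u(x^u)/(4N^{\gamma_2}P^u(x^u))$. Then the members are accepted independently of each other and of $\mathcal F$, each with probability $N^{-\gamma_2}/4$. Given $\mathcal F$ and the acceptances, the accepted profiles are independent with laws $Q_u$. The new panel consists of the $M$ accepted members with the smallest labels.

The procedure fails if a member had fewer than $k_0$ games off duty, if its set of recipients was empty in one of its games off duty, or if fewer than $M$ members are accepted. In that case, and in the first $J+1$ periods, we take the $M$ smallest labels in the cohort. Now a member has on average $JL\gg k_0$ games off duty. The number of panel members that are marked for a given donor and remain available is binomial with mean $Mq\mu e^{-L}=N^{1/2-\gamma_3-o(1)}$. The mean number of acceptances is $N^{1-\gamma_2-o(1)}\gg M$. By Chernoff bounds, for $g\ge2J+2$ a failure has probability smaller than every power of $1/N$. We omit events of this size below, since they change the expectations of our bounded quantities by $o(\mu)$. All estimates are uniform in $g$.

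\step{Step 3: symmetry of the recipients}
The clocks of our cohort while off duty, and its acceptances, are independent of the panels of periods $g-J+1,\dots,g$. Condition on these clocks and acceptances, and on the profiles of the other core's panel in one period $g-j$, where $0\le j<J$. The clocks of that panel during this period, and the marks of its columns in core rows, played no part in choosing it. They are still independent and identically distributed across its members.

Consequently, the joint law of the recipients assigned to our cohort in period $g-j$ is invariant under permutations of that panel. At least $Me^{-L}/2$ of its members remain available, apart from an omitted event, and different donors use different marks. So two games with different donors have the same recipient with probability at most $3e^L/M$. Two games of one donor have the same recipient with probability $o(1)$.

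Take two distinct members $u,u'$ of the new panel. As $L\to\infty$, any fixed number of their latest games lie in period $g$ and have distinct recipients, with high probability. Hence $b^u$ and $b^{u'}$ can be coupled with two copies of
\[
\bar b=\sum_{k\ge0}qp^kX^{(k)},
\]
independent given the old panel, so that with high probability all coordinates agree up to $o(1)$. Here the $X^{(k)}$ are independent uniform draws from the profiles of the old panel. Expanding a square gives the following fact.
\begin{itemize}
\item[($*$)] For a fixed polynomial $f$ in one or two coordinates, the average of $f(b^u)$ over the new panel equals $\E[f(\bar b)\mid\text{old panel}]+o(1)$ in mean square, uniformly in the choice of coordinates.
\end{itemize}
Let $(C_{ii'})$ be the covariance matrix of $X^{(0)}$. Since $\sum_kq^2p^{2k}=1-\kappa$, we have, given the old panel,
\begin{equation}
\E\bar b_i=y_i,\qquad\mathrm{Cov}(\bar b_i,\bar b_{i'})=(1-\kappa)C_{ii'},\qquad\E(1-\bar b_i^2)=\kappa(1-y_i^2).\label{mom}
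\end{equation}

\step{Step 4: correlations between observers vanish}
For $i\ne i'$, the means of $x_i$ and $x_ix_{i'}$ under $Q_u$ are $b^u_i+o(1)$ and $b^u_ib^u_{i'}+o(1)$. By ($*$), (\ref{mom}) and the conditional independence of the new profiles, the new panel has covariances $(1-\kappa)C_{ii'}+o(1)$ in mean square. Let $\Gamma$ be the average of $|C_{ii'}|$ over all $i,i'$, and $\Gamma'$ the same quantity for the new panel. Then $\E\Gamma'\le(1-\kappa)\E\Gamma+o(1)$. Hence $\E\Gamma=o(1)$ for both cores when $g\ge4J$, which we now assume.

For bounded coefficients $a_i$ and $k\ne l$, the average of $a_iX_i^{(k)}X_i^{(l)}$ over $i$ has variance at most $2\Gamma\max_i a_i^2$, given the old panel. Take $a_i=|I|\lambda_i^2/\log N$ and expand $\bar b_i^2$. By (\ref{tilt}) and (\ref{mom}), a member of the new panel satisfies, with high probability,
\begin{equation}
H_u=\frac12\sum_i\lambda_iR_i+o(\log N)\le(\gamma_0+o(1))\log N<\gamma_1\log N.\label{cost}
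\end{equation}

\step{Step 5: the mean profile converges}
Under $P_{b'}$, a linear form with Euclidean unit coefficient vector has variance at most one. Conditioning on an event of probability at least $1/2$ therefore moves the mean vector by at most $\sqrt2$ in the Euclidean norm. In our norm, this is $O(N^{-1/2})=o(\mu)$.

Let $y'$ be the mean profile of the new panel, and let $Z=M^{-1}\sum_u\sum_kc_kx^{u,k}$, with $u$ ranging over that panel. By ($*$), $\E\|Z-y\|=o(1)$. Together with ($*$), (\ref{mom}) and (\ref{cost}), these remarks give
\[
y'=Z+F+e+\nu,\qquad F_i=R_i-2\mu y_i.
\]
Here $\nu$ is centered given $\mathcal F$ and the acceptances, and $\E\|\nu\|^2\le1/M$. The error $e$ is determined by these data, with $\|e\|=O(\mu)$ and $\E\|e\|=o(\mu)$.

We have $(y_i-m)F_i\le-\mu(y_i-m)^2$. Indeed, $F_i=2\mu(m-y_i)$ if $|y_i|\le m$, while $F_i\le2\mu(m-y_i)$ if $y_i>m$, and $F_i\ge-2\mu y_i\ge\mu(m-y_i)$ if $y_i<-m$. It follows that
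\begin{equation}
\E\|y'-m\one\|^2\le\E\|Z-m\one\|^2-2\mu\,\E\|y-m\one\|^2+o(\mu).\label{drift}
\end{equation}

Write $Z=\sum_{j<J}\omega_jZ_j$, where $\omega_j$ is the total weight of the terms from period $g-j$ and $Z_j$ is their weighted mean. Let $y^{(j)}$ be the mean profile of the panel from which they are drawn. The weights $\omega_j$ sum to one. They depend only on the clocks and acceptances in Step 3, so they are independent of $y^{(j)}$.

Under the conditioning of Step 3, each term of $Z_j$ has mean $y^{(j)}$. By symmetry, two distinct members of the panel have centered profiles with nonpositive expected inner product. So the expected inner product of two centered terms is at most the probability that their recipients coincide. The terms of one donor have total weight at most $1/M$. Therefore $\E[\omega_j\|Z_j-y^{(j)}\|^2]\le4e^L/M$, and convexity gives
\[
\E\|Z-m\one\|^2\le\sum_{j<J}(\E\omega_j)\,\E\|y^{(j)}-m\one\|^2+o(\mu).
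\]
Insert this into (\ref{drift}). As $y^{(0)}=y$ and $\E\omega_0\to1$, the resulting coefficients are nonnegative and sum to $1-2\mu$. Let $E_g$ be the larger of the values of $\E\|y-m\one\|^2$ for the two panels of period $g$. We have shown that
\[
E_{g+1}\le(1-2\mu)\max_{0\le j<J}E_{g-j}+o(\mu).
\]
Since $N\gg JL/\mu$, this gives $E_g=o(1)$ in all periods after time $N$.

\step{Step 6: the outsiders}
Consider any time after $2N$. Over a panel, $\langle x^v,\one\rangle$ has mean $\langle y,\one\rangle$ and variance at most $\Gamma$. So, with high probability, all but a vanishing fraction of its members have score $\pm m+o(1)$, with the sign of their core. A random outsider $u$ has $y_u=m+o(1)$ for both panels, with high probability. Thus $u$ regards a fraction $(1+m)/2+o(1)$ of the positive panel as good, and such a fraction of the negative panel as bad. The same holds among the available members, because they form a random subset of diverging size, independent of the profiles.

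Under rule (a), therefore, $u$ refuses a recipient of score $-m+o(1)$ with high probability, and $\E[am_v]=m+o(1)$. Under rule (b), $u$ tries to help a recipient of score $m+o(1)$ with high probability, and $\E[am_v]=(1-2\epsilon)m+o(1)$. By Eq.~(\ref{update}), the expected mean score $\bar m$ of the outsiders obeys
\[
\frac{d\bar m}{dt}=-q\bar m+q\theta\,\E[am_v].
\]
Hence $\bar m(T)$ tends to $m$ under rule (a) and to $(1-2\epsilon)m$ under rule (b). The cores contain $o(N)$ players, so the theorem follows. \qed

\section{Discussion}

For a fixed error rate $\mu>0$, the conclusion of Uchida and Sasaki \cite{US} needs neither random recipients nor discriminating behavior. In a large population with random donors, every player ends up good in the eyes of about half of the others, whatever is done to prevent it. This remains true when $\mu$ tends to zero, as long as it stays well above the scales in Theorems \ref{full} and \ref{upper}. For $q<1$, Theorem \ref{lower} shows that neither the scale nor the curve can be improved. For $q=1$, our sharpness statement concerns $\Lambda$ and not $r$.

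Why can less observation help? When everybody observes, a donor inherits all the disagreements about the recipient, and one of them disappears only through a lucky error. When some players miss the game, the new column mixes two old ones, and by chance it may contain fewer dissenting opinions than either. Random matching wastes these fluctuations, but a choice of recipients can accumulate them. Incomplete observation and assessment error, which lead to the same value of $r$ in \cite{US}, then have opposite effects.

Our construction establishes what is possible, and it is not offered as a description of real societies. It uses the image matrix, it directs all games to $o(N)$ recipients, and its error terms may be large for moderate $N$. Rule (a) maximizes good images through refusals, while rule (b) sustains helping. We have not shown that discriminators are evolutionarily stable under either rule. It would be interesting to know whether a decentralized rule, in which a donor consults only a few other players, can also tolerate errors far more frequent than $\log N/N$.

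\end{document}
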